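# Benign Overfitting in Fixed Dimension Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate shift is *beneficial* if an interpolator has smaller risk on the target distribution than on the source distribution it was trained on. Such shifts are understood for high-dimensional linear models. In fixed dimension, minimum-norm interpolation with standard kernels is inconsistent in-distribution, and we ask how much a shift can help. We construct a single non-atomic source distribution, independent of the sample size $n$, on which the interpolator is inconsistent, yet whose excess risk is $O(1/\log n)$ on every target with a bounded density. This holds for the Laplace kernel and the two-layer ReLU neural tangent kernel in every dimension $d\ge2$, and for every Matérn kernel when $d\ge4$. We then prove that no fixed source has a faster rate. We also show that a consistent source must be singular, and that for the Laplace kernel none exists when $d=1$.

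## 1 Introduction

Models that fit noisy training labels exactly are often evaluated on inputs drawn from a different distribution than their training inputs. In-distribution, such interpolation can be harmless: the minimum-norm interpolator (MNI) overfits *benignly* when the feature covariance has a long, flat tail [BLLT20]. Mallinar, Zane, Frei and Yu [MZFY24] carried this theory over to covariate shift and identified *beneficial* shifts, under which the target risk is smaller than the source risk.

Their analysis assumes independent features, commuting covariances, and a source with high effective rank. In that model a shift can help enormously. With source and target eigenvalues $\lambda_i$ and $\tilde\lambda_i$, their variance bound is $O(n^{-1}\sum_i\tilde\lambda_i/\lambda_i)$, which can be of order $1/n$. In their experiments with neural networks, however, the benefit disappears when the input dimension is below the sample size. They ask how the theory extends to nonlinear models and to models whose overfitting is not benign.

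Kernel interpolation in fixed dimension is the basic case of this question. It is an MNI in feature space, and it is known to be inconsistent in-distribution [RZ19, Buc22, HHLS23]. Its features are dependent, and the only available shifts are those induced by changing the distribution of the inputs.

**Summary of contributions.** We determine, up to constant factors, the best rate that a fixed source distribution can give this estimator.

- We give an example in which a shift turns inconsistent overfitting into benign overfitting (Theorem 3.1). The inputs are i.i.d., and neither the kernel, its bandwidth, nor the source changes with $n$. The target risk is $O(1/\log n)$.
- We prove an inequality, valid for every source, which says that reducing the target bias requires a proportionate amount of target variance at earlier sample sizes (Theorem 3.2). It follows that $1/\log n$ is optimal (Theorem 3.3). The polynomial rates allowed by [MZFY24] therefore do not extend to these kernels.
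- We show that the example needs a singular source and, for the Laplace kernel, at least two dimensions (Theorem 3.4).

### 1.1 Prior Work and Comparisons to this Work

**Excess risk under distribution shift:** Tang et al. [TWFJ24] extend the upper bounds of [MZFY24] to arbitrary target covariances. They assume subgaussian whitened features and a well-conditioned tail Gram matrix, which are the conditions used to prove in-distribution benign overfitting. Other analyses use proportional asymptotics [TAP21, PDT24] or the replica method [CBP21]. Ma et al. [MPW23] study regularized kernel regression with a controlled likelihood ratio. We use no regularization, our dimension is fixed, and our source provably does not overfit benignly.

**Interpolation in fixed dimension:** Rakhlin and Zhai [RZ19] prove that Laplace kernel interpolation is inconsistent. Lower bounds for other kernels, norms and estimators appear in [Buc22, BBP23, LZL23, HHLS23, Yan25, KSNM26]. None of these works allows a shift. Consistent interpolation in fixed dimension has been obtained by changing the estimator, using singular local weights [BRT19] or kernels with spikes that sharpen as $n$ grows [HHLS23]. We keep the estimator unchanged. To our knowledge, neither a fixed consistent source nor a rate limit over all sources has appeared in this literature.

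**Scattered data approximation:** We use the sampling inequality of [ALT07]. The idea of bounding errors at random points by the average hole, rather than the largest, comes from [KS24]. Lemma C.1 is a form of the screening effect in kriging [Ste02]. Our lower bound uses the Newton basis [MS09], and its counting step is a version of an estimate in [WSH23]. The first part of Theorem 3.4 adapts the local argument of [RZ19, Buc22].

## 2 Preliminaries

### 2.1 Kernel Models for Source and Target Data

Fix $d\ge2$ and a shell $\Omega=\{x\in\mathbb R^d:R_0\le|x|\le R_1\}$ with $0<R_0<R_1$. Let $k$ be a kernel on $\Omega$ with reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$.

**Definition 1** (Kernel regression under covariate shift). *The source $\mathcal D_s$ and target $\mathcal D_t$ are distributions on $\Omega$ that do not depend on $n$, and $\mathcal D_s$ has no atoms. We observe i.i.d. inputs $x_1,\dots,x_n\sim\mathcal D_s$ with labels $y_i=f^*(x_i)+\varepsilon_i$. Here $f^*\in\mathcal H$, and the $\varepsilon_i$ are i.i.d., centered, independent of the inputs, and have variance $\sigma^2>0$.*

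Excluding atoms makes the inputs distinct, so noise cannot be removed by averaging repeated observations. We call a target **regular** if it has a bounded density that is bounded away from zero on some open ball $U\subset\Omega$.

**Assumption 2.1.** *For some $s>d/2$, with $\gamma:=2s-d$:*

1. *(Sobolev norm) $\mathcal H=H^s(\Omega)$ with equivalent norms;*
2. *(rotation invariance) $k(Ox,Ox')=k(x,x')$ for every orthogonal matrix $O$;*
3. *(smoothness off the diagonal) for each integer $j>\gamma$, the $x$-derivatives of $k(x,x')$ of order at most $j$ are $O(|x-x'|^{\gamma-j})$ for $x\ne x'$.*

This holds for the Matérn kernel of smoothness $\gamma/2$ at any fixed bandwidth, including the Laplace kernel ($\gamma=1$). These kernels are translation invariant, so any distributions with bounded support can be placed inside a shell. It also holds with $\gamma=1$ for the two-layer ReLU neural tangent kernel (NTK) with first-layer biases. See Appendix A.3.

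### 2.2 Min-Norm Interpolator and Target Excess Risk

The MNI is $\hat f=\arg\min\{\|f\|:f(x_i)=y_i\text{ for all }i\}=\sum_iy_iu_i$. The *cardinal function* $u_i$ is the function of least norm with $u_i(x_j)=\delta_{ij}$. Let $\Pi_n$ be the orthogonal projection onto the span of the $k(\cdot,x_i)$. For a test distribution $\mathcal D$, define the bias and variance by
$$B_n(\mathcal D)=\sup_{\|f\|\le1}\mathbb E\|f-\Pi_nf\|^2_{L^2(\mathcal D)},\qquad V_n(\mathcal D)=\mathbb E\sum_{i=1}^n\|u_i\|^2_{L^2(\mathcal D)}.$$
Since the noise is centered and independent, the excess risk over the unit ball is
$$\mathcal R_n(\mathcal D):=\sup_{\|f^*\|\le1}\mathbb E\|\hat f-f^*\|^2_{L^2(\mathcal D)}=B_n(\mathcal D)+\sigma^2V_n(\mathcal D).$$

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $k$, $\Omega$ and the target. They never depend on $n$ or $\sigma$.

### 2.3 Layered Source Models

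Let $\rho_1,\rho_2,\dots$ be the images of $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ under the increasing affine map from $[0,1]$ onto $[R_0,R_1]$. Let $L_j$ be the sphere $\{|x|=\rho_j\}$. We write $\pi_L$ for the uniform distribution on a sphere $L$.

**Definition 2** (Layered source). *A source is layered if $\mathcal D_s=\sum_{j\ge1}p_j\pi_{L_j}$, where $2^jp_j$ is bounded above and away from zero.*

A draw from a layered source has a uniform direction and a discrete radius. The support of the source is all of $\Omega$.

## 3 Main Theorems

Appendix B outlines the proof techniques, and the later appendices contain full proofs. We begin with the example, which requires
$$d\ge4,\qquad\text{or}\qquad d=3\text{ and }\gamma<2,\qquad\text{or}\qquad d=2\text{ and }\gamma\le1.\tag{$\star$}$$
The Laplace kernel and the NTK satisfy $(\star)$ for all $d\ge2$. The following theorem is proved in Appendix C.

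**Theorem 3.1** (Upper bounds for a layered source). *Suppose Assumption 2.1 and $(\star)$ hold, and let $\mathcal D_s$ be layered. For every target with a bounded density and every $n\ge2$,*
$$V_n(\mathcal D_t)\le\frac C{\log n},\qquad B_n(\mathcal D_t)\le\frac C{(\log n)^{2s}},\qquad\text{whereas}\qquad V_n(\mathcal D_s)\ge c.$$
*Here the constants may also depend on the bounds in Definition 2.*

So for every $f^*\in\mathcal H$, the ratio of target risk to source risk tends to zero. One source works for all such targets.

The shift can also be arbitrarily small. Finitely many of the masses $p_j$ may be chosen freely, so every rotation-invariant target is a limit of layered sources in Wasserstein distance.

Our lower bound makes no assumption on the geometry of the source. It is proved in Appendix D.

**Theorem 3.2** (Lower bound for every source). *Suppose part 1 of Assumption 2.1 holds and the target is regular. There are constants $c,C$ such that, for every source and all $1\le n_0<n$,*
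$$\sum_{i=n_0+1}^n\frac{V_i(\mathcal D_t)}i\ \ge\ c\log\frac1{B_n(\mathcal D_t)}-C\log(2n_0).$$

In particular, if the bias tends to zero then $\sum_nV_n(\mathcal D_t)/n$ diverges. The two theorems together identify the optimal rate (Appendix E).

**Theorem 3.3** (Tightness). *Under Assumption 2.1 and $(\star)$, every regular target satisfies*
$$c\,\sigma^2\ \le\ \inf_{\mathcal D_s}\ \limsup_{n\to\infty}\ (\log n)\,\mathcal R_n(\mathcal D_t)\ \le\ C\sigma^2.$$
*The lower bound does not need $(\star)$.*

Here the target feature covariance has eigenvalues $\tilde\lambda_i\asymp i^{-2s/d}$. With independent features and $s>d$, this spectrum and the fixed source spectrum $\lambda_i=i^{-1}\log^{-2}(i+1)$ give variance $O(1/n)$ in the bound of [MZFY24]. By Theorem 3.2, no distribution of inputs combines that variance with vanishing bias.

### 3.1 A Taxonomy of Shifts

We next identify shifts that cannot make overfitting benign. The proof is in Appendix F.

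**Theorem 3.4** (Obstructions to consistency).

1. *Under the assumptions of Theorem 3.2, let $\varphi$ be the density of the absolutely continuous part of $\mathcal D_s$. Then*
$$\liminf_{n\to\infty}V_n(\mathcal D_t)\ge c\cdot\mathrm{vol}\big(U\cap\{\varphi>0\}\big).$$
2. *For the Laplace kernel on $\mathbb R$, any distinct inputs, any target, and any bounded $f^*$,*
$$\mathbb E_\varepsilon\|\hat f-f^*\|^2_{L^2(\mathcal D_t)}\ge\frac{\sigma^2}{\sigma^2+2\|f^*\|_\infty^2}\,\|f^*\|^2_{L^2(\mathcal D_t)}.$$

For the Laplace kernel and a regular target, the cases are therefore as follows.

| Setting | Target excess risk |
|---|---|
| $d=1$, any source | bounded away from zero |
| $d\ge2$, source not singular on $U$ | bounded away from zero |
| $d\ge2$, best fixed source | of order $\sigma^2/\log n$ |

## 4 Conclusion and Future Work

Beneficial shifts do not require high-dimensional inputs, independent features, or a benign source. In fixed dimension a shift can make a standard kernel interpolator consistent, and the best rate a fixed source can give is $1/\log n$.

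Several questions remain. For $d\ge2$ we do not decide whether a consistent source exists when $(\star)$ fails. Our results concern expected risk, a fixed kernel, and sources with bounded support. The lower bound limits the rate over all $n$, and does not rule out faster decay along a subsequence. The sharp constant in Theorem 3.3 is open, as is the behavior of networks outside the kernel regime.

## A Key results from prior work and technical lemmas

Write $D=d-1$, $I=[R_0,R_1]$ and $\|\cdot\|_2=\|\cdot\|_{L^2(\Omega)}$. Balls are denoted $\mathbb B(x,b)$. A set is *$r$-dense* if every point of $\Omega$ is within distance $r$ of it.

For $S\subset\Omega$, let $\mathcal H_S$ be the subspace of functions vanishing on $S$. Let $k_S$ be its reproducing kernel and $P_S(y)=k_S(y,y)$. If $S$ is finite and $y\notin S$, the cardinal function of $y$ for the inputs $S\cup\{y\}$ is
$$u=k_S(\cdot,y)/P_S(y),\qquad\|u\|^2=1/P_S(y).\tag{1}$$
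It is orthogonal to every function that vanishes on $S\cup\{y\}$.

### A.1 Sobolev spaces

Let $(e_a)$ be a real orthonormal basis of spherical harmonics for the uniform distribution on $\mathbb S^D$, and put $\omega_a=1+\deg e_a$. There are $O(M^D)$ indices with $\omega_a\le M$. Write $f^a(\rho)=\int f(\rho\theta)e_a(\theta)\,d\theta$. We use four standard facts.

**(F1) Polar coordinates** [LM72]. We have $\|f\|_2^2\asymp\sum_a\|f^a\|^2_{L^2(I)}$ and
$$\|f\|^2\asymp\sum_a\Big(\|f^a\|^2_{H^s(I)}+\omega_a^{2s}\|f^a\|^2_{L^2(I)}\Big).$$

**(F2) Sampling inequality** [ALT07]. If $f$ vanishes on an $r$-dense set, then $\|f\|_2\lesssim r^s\|f\|$ and $\|f\|_\infty\lesssim r^{\gamma/2}\|f\|$.

**(F3) Bramble–Hilbert lemma** [DS80]. On a fixed cube or ball, each $F\in H^s$ admits a polynomial $\mathsf p$ of degree less than $s$ with $\|F-\mathsf p\|_\infty\lesssim\|F-\mathsf p\|_{H^s}\lesssim|F|_s$. Here $|\cdot|_s$ is the Sobolev–Slobodeckij seminorm.

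**(F4) Scaling.** For $0<b\le1$, $\|F(\cdot/b)\|^2_{H^s(\mathbb R^d)}\lesssim b^{-\gamma}\|F\|^2_{H^s(\mathbb R^d)}$. In particular, if $\mathbb B(x_i,b)$ contains no other input, comparison with a bump function gives $\|u_i\|^2\lesssim b^{-\gamma}$.

### A.2 Local estimates near a sphere

Extend functions from $\Omega$ to $\mathbb R^d$ by a fixed bounded extension operator. Fix finitely many smooth charts $\Theta$ of $\mathbb S^D$, each defined near $[-2,2]^D$, whose images of $[-1,1]^D$ cover $\mathbb S^D$. Assign each direction, measurably, to one chart that covers it in this way. Put $r_0=\min(1,R_0)/2$.

Let $L\subset\Omega$ be a sphere centered at the origin, $y\in L$ and $b\le r_0$. In the coordinates $(z,\rho)\mapsto\rho\,\Theta(z)$ assigned to $y$, let $Q(y,b)$ be the open cube with center $y$ and half-side $b$. Let $|f|_{y,b}$ be the order-$s$ seminorm of $f$ on that cube.

Any given point lies in $Q(y,b)$ only for a set of $y$ of measure $O(b^D)$. Fubini's theorem therefore gives
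$$\int|f|^2_{y,b}\,d\pi_L(y)\lesssim b^D\|f\|^2.\tag{2}$$

Fix a smooth $\chi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $\chi_{y,b}$ be its rescaling to $Q(y,b)$. For a large constant $K$, say that $T\subset L$ **fills** $Q(y,b)$ if it meets each of the $K^D$ congruent subcubes of $Q(y,b)\cap L$. If $T_j$ consists of $j$ independent draws from $\pi_L$, then for every $q>0$,
$$\mathbb P\big(T_j\text{ does not fill }Q(y,b)\big)\le K^De^{-cjb^D}\le C_q\big((j+1)b^D\big)^{-q}.\tag{3}$$

**Lemma A.1.** *Let $f\in\mathcal H$.*

1. *We have $f(y)^2\lesssim b^{-D}\int f^2d\pi_L+b^\gamma\|f\|^2$. If $\mathbb B(y,b)\subset\Omega$, we also have $f(y)^2\lesssim b^{-d}\int_{\mathbb B(y,b)}f^2+b^\gamma\|f\|^2$.*
2. *Suppose $f$ vanishes on a set that fills $Q(y,b)$. Then $f(y)^2\lesssim b^\gamma|f|^2_{y,b}$. Moreover, some $\tilde f\in\mathcal H$ vanishes outside $Q(y,b)$, equals $\chi_{y,b}f$ on $L$, and satisfies $\|\tilde f\|\lesssim|f|_{y,b}$.*

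*Proof.* Rescale $f$ on $Q(y,b)$ to a function $F$ on $(-1,1)^d$. Then $|F|_s^2=b^\gamma|f|^2_{y,b}$, and $L$ becomes the hyperplane $\{v_d=0\}$. Take $\mathsf p$ from (F3) and set $\mathsf p_0(v)=\mathsf p(v_1,\dots,v_D,0)$.

All norms on polynomials of bounded degree are equivalent. Hence $|\mathsf p_0(0)|$ is bounded by a constant times the $L^2$ norm of $\mathsf p_0$ on the hyperplane. Since $\|F-\mathsf p\|_\infty\lesssim|F|_s$, this gives the first inequality of part 1. The same argument on a ball gives the second.

For part 2, we have $|\mathsf p_0|\lesssim|F|_s$ at each zero of $F$ in the hyperplane. Also $\|\nabla\mathsf p_0\|_\infty\lesssim\|\mathsf p_0\|_\infty$. So if $K$ is large, $\|\mathsf p_0\|_\infty$ is at most twice the maximum of $|\mathsf p_0|$ over these zeros.

It follows that $G=F-\mathsf p+\mathsf p_0$ satisfies $\|G\|_{H^s}\lesssim|F|_s$. It equals $F$ on the hyperplane, so $|f(y)|=|G(0)|\lesssim|F|_s$. Finally, let $\tilde f$ be the rescaling of $\chi G$ to $Q(y,b)$ and apply (F4). ∎

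### A.3 Kernels satisfying Assumption 2.1

At unit bandwidth, the Matérn kernel has Fourier transform proportional to $(1+|\xi|^2)^{-s}$, which gives part 1. It is radial, which gives part 2. As a function of $v=x-x'$ it has the form $A_1(|v|^2)+|v|^\gamma A_2(|v|^2)$ with $A_1,A_2$ entire. When $\gamma$ is an even integer, the second term has an extra factor $\log|v|$. Differentiating gives part 3.

For the NTK, put $\tilde x=(x,1)$ and let $\vartheta$ be the angle between $\tilde x$ and $\tilde x'$. The kernel is
$$k(x,x')=\tfrac1\pi|\tilde x||\tilde x'|\big(2(\pi-\vartheta)\cos\vartheta+\sin\vartheta\big),$$
which is rotation invariant. By [BM19, Proposition 5], its eigenvalues on $\mathbb S^d$ are of order $(1+l)^{-d-1}$ in even degrees $l$ and in degree one, and vanish otherwise.

The map $x\mapsto\tilde x/|\tilde x|$ embeds $\Omega$ in an open hemisphere. Every $H^{(d+1)/2}$ function on the image has an even extension, which gives part 1. On this image $\vartheta$ is a smooth function of chordal distance, which gives part 3 with $\gamma=1$.

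## B Overview of proof techniques

With $n$ samples from a layered source, about $\log n$ spheres are occupied, at spacing $r\asymp1/\log n$. They come in three kinds.

- A sparsely sampled sphere contributes little variance because it has few points.
- On a densely sampled sphere, the interpolated noise oscillates rapidly. Its minimum-norm extension decays before it reaches most of the target.
- A sphere whose points are about $r$ apart contributes variance $O(r)$.

The masses decay geometrically, so only boundedly many spheres are of the third kind. Lemma C.3 makes this precise. Its main difficulty is that i.i.d. inputs form close clusters, whose cardinal functions have large norms.

For the lower bound, we reveal the inputs one at a time. The cardinal function of the newest input is its Gram–Schmidt vector divided by the square root of its conditional variance. Only a few inputs can have a large conditional variance, wherever they are placed. The others must therefore supply most of the fine-scale approximation of the target, at a cost in variance that we integrate over scales.

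## C Proof of upper bounds

In Sections C.1–C.3, $L=\{|x|=\rho_L\}$ is a sphere in $\Omega$ and $0<r\le r_0$. The finite set $Y\subset\Omega$ represents the inputs on other spheres, and satisfies $\mathrm{dist}(Y,L)\ge r$. We call $Y$ **dense** if it is $Ar$-dense for a fixed constant $A$, on which the other constants may depend. Put
$$\Lambda_af=f^a(\rho_L),\qquad w_a=\min(r,1/\omega_a).$$

### C.1 Oscillations decay away from a sphere

**Lemma C.1.** *Suppose $Y$ is dense. If $u\in\mathcal H_Y$ is orthogonal to $\mathcal H_{Y\cup L}$, then $\|u\|_2^2\lesssim\sum_aw_a(\Lambda_au)^2$.*

*Proof.* Fix a smooth $\eta$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Write $\eta_b(\rho)=\eta((\rho-\rho_L)/b)$.

*Extending one harmonic.* The representer of $\Lambda_a$ in $\mathcal H$ is $\psi_a=\int k(\cdot,\rho_L\theta')e_a(\theta')\,d\theta'$. By rotation invariance and the Funk–Hecke formula, $\psi_a(\rho\theta)=g_a(\rho)e_a(\theta)$ for some function $g_a$. Hence the $\psi_a$ are mutually orthogonal, and $\|\psi_a\|^2=g_a(\rho_L)$.

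Testing $\Lambda_a$ on $\eta_{1/\omega_a}e_a$ and using (F1) gives $g_a(\rho_L)\gtrsim\omega_a^{1-2s}=\omega_a^{-\gamma-D}$. Set $G_a=g_a/g_a(\rho_L)$. Then $\|G_ae_a\|^2=1/g_a(\rho_L)\lesssim\omega_a^{2s-1}$, so by (F1),
$$\|G_a\|^2_{L^2(I)}\lesssim1/\omega_a.\tag{4}$$

*Decay of high harmonics.* Let $\omega_a>1/r$, so that $l=\deg e_a\ge1$. Choose an integer $N$ with $2N\ge\gamma+D+s+1$, and let $\Delta_\theta$ be the spherical Laplacian.

For $\rho\ne\rho_L$, the integral operator with kernel $(-\Delta_\theta)^N\partial_\rho^jk(\rho\theta,\rho_L\theta')$ has eigenvalue $(l(l+d-2))^Ng_a^{(j)}(\rho)$ on $e_a$. This eigenvalue is bounded by the $L^1$ norm of the kernel in $\theta'$. Part 3 of Assumption 2.1 gives
$$\omega_a^{2N}|g_a^{(j)}(\rho)|\lesssim\int\big(|\rho-\rho_L|+|\theta-\theta'|\big)^{\gamma-2N-j}d\theta'\lesssim|\rho-\rho_L|^{\gamma+D-2N-j}.$$
Thus, for $|\rho-\rho_L|\ge r/2$ and $0\le j\le\lceil s\rceil$,
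$$|G_a^{(j)}(\rho)|\lesssim\omega_a^j\big(\omega_a|\rho-\rho_L|\big)^{-s-1}.$$
The $j$-th derivative of $(1-\eta_r)G_a$ therefore has squared $L^2$ norm $O(\omega_a^{2j}\,r\,(\omega_ar)^{-2s-2})$. Interpolating between $j=0$ and $j=\lceil s\rceil$ and using (F1),
$$r^{2s}\|(1-\eta_r)G_ae_a\|^2\lesssim r(\omega_ar)^{-2}\le1/\omega_a.\tag{5}$$

*Low harmonics.* For $\omega_a\le1/r$, (F1) directly gives
$$\|\eta_re_a\|_2^2+r^{2s}\|\eta_re_a\|^2\lesssim r.\tag{6}$$

*Conclusion.* Put $c_a=\Lambda_au$ and define
$$\Psi=\sum_{\omega_a>1/r}c_aG_ae_a,\qquad F=\eta_r\Psi+\sum_{\omega_a\le1/r}c_a\eta_re_a.$$
The series for $\Psi$ converges in $\mathcal H$, because it is the orthogonal projection of $u$ onto the closed span of the corresponding $\psi_a$. By (F1) and (4)–(6),
$$\|F\|_2^2+r^{2s}\|F-\Psi\|^2\lesssim\sum_aw_ac_a^2.$$
The function $F$ equals $u$ on $L$ and vanishes on $Y$, so $u-F\in\mathcal H_{Y\cup L}$. Both $u$ and $\Psi$ are orthogonal to that subspace. Hence $u-F$ is the projection of $\Psi-F$ onto it. By (F2), $\|u-F\|_2\lesssim r^s\|u-F\|\le r^s\|F-\Psi\|$, and the lemma follows. ∎

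### C.2 Random points nearly determine each harmonic

For finite $T\subset L$, let $h_a^T$ be the representer of $\Lambda_a$ in $\mathcal H_{Y\cup T}$. Expanding in an orthonormal basis of that space and using Parseval's identity on $L$ gives
$$\sum_a\|h_a^T\|^2=\int P_{Y\cup T}\,d\pi_L.\tag{7}$$

**Lemma C.2.** *For every $j\ge0$, $\ \mathbb E\sum_aw_a\|h_a^{T_j}\|^2\lesssim r^{1/2}(j+1)^{-(\gamma+1/2)/D}$.*

*Proof.* Let $\ell=(j+1)^{-1/D}$. For $y\in L$, let $b(y)$ be the smallest power of two $b\in[\ell,1]$ such that either $b>r_0$ or $T_j$ fills $Q(y,b)$. Applying (3) at scale $b/2$ gives $\mathbb P(b(y)=b)\le C_q(\ell/b)^q$ for every $q$. This bound is trivial when $b<2\ell$.

Let $E_b=\{y\in L:b(y)=b\}$. Suppose $f$ vanishes on $T_j$ and $\|f\|\le1$. Lemma A.1 and (2) give
$$f(y)^2\lesssim b(y)^\gamma,\qquad\int_{E_b}f^2\,d\pi_L\lesssim b^{\gamma+D}.$$
For $b>r_0$, both bounds follow from $\|f\|_\infty\lesssim1$.

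The first bound and (7) give $\mathbb E\sum_a\|h_a^{T_j}\|^2\lesssim\ell^\gamma$. The second bound and Cauchy–Schwarz give
$$\|h_a^{T_j}\|\lesssim\sum_bb^{(\gamma+D)/2}\Big(\int_{E_b}e_a^2\,d\pi_L\Big)^{1/2}.$$
Each integral has expectation at most $C_q(\ell/b)^q$. Minkowski's inequality with $q>\gamma+D$ yields $\mathbb E\|h_a^{T_j}\|^2\lesssim\ell^{\gamma+D}$.

Finally, use $w_a\le(r/\omega_a)^{1/2}$ and split the sum at $\omega_a=1/\ell$:
$$\mathbb E\sum_aw_a\|h_a^{T_j}\|^2\lesssim r^{1/2}\ell^{\gamma+D}\sum_{\omega_a\le1/\ell}\omega_a^{-1/2}+(r\ell)^{1/2}\ell^\gamma\lesssim r^{1/2}\ell^{\gamma+1/2}.\qquad∎$$

### C.3 The variance contributed by one sphere

**Lemma C.3.** *Assume $(\star)$. Let the inputs be $Y$ together with $m\ge1$ independent draws $x_1,\dots,x_m$ from $\pi_L$, and put $W=\mathbb E\sum_{i\le m}\|u_i\|_2^2$. Then $W\lesssim(m/r)^{\gamma+1}$. If $Y$ is dense, then*
$$W\lesssim r\,\Phi(mr^D),\qquad\text{where }\Phi(\xi)=\min\big(\xi,\xi^{-1/(4D)}\big).$$

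*Proof.* Write $y=x_m$ and $u=u_m$, so that $W=m\,\mathbb E\|u\|_2^2$. The function $u$ vanishes on $Y$ and is orthogonal to $\mathcal H_{Y\cup L}$, as Lemma C.1 requires. Let $\beta=\min(\gamma,2)$. By $(\star)$, either $\beta<D$ or $\gamma=D=1$.

**Case 1: $\beta<D$.** Set $\ell=\min(r,m^{-1/D})$. Call one of $x_1,\dots,x_{m-1}$ *near* if it lies in $Q(y,\ell/2)$. Let $T$ be the set of those that are not near. For a near point $x$, let $z_x$ be its chart coordinate, with the origin placed at $y$.

*Step 1: the near points control $\|u\|$.* Consider the two functions
$$\chi_{y,\ell/2}\prod_{x\text{ near}}\Big(1-\frac{\langle z,z_x\rangle}{|z_x|^2}\Big)\qquad\text{and}\qquad\chi_{y,\delta},\quad\text{where }\delta=\min\Big(\frac\ell2,\min_{x\text{ near}}|z_x|_\infty\Big).$$
Each equals $1$ at $y$ and vanishes at all other inputs, so each has norm at least $\|u\|$.

After rescaling to the unit cube, each affine factor has $C^{\lceil s\rceil}$ norm $O(\ell/|z_x|)$, and $C^{\lceil s\rceil}$ is a Banach algebra. Apply (F4) to the first function if $\gamma\ge2$, and to the second otherwise. In both cases,
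$$\|u\|^2\lesssim\ell^{-\gamma}\prod_{x\text{ near}}\big(C\ell/|z_x|\big)^\beta.$$

*Step 2: decoupling.* Since $\beta<D$, the integral of $(C\ell/|z_x|)^\beta$ over the near region with respect to $\pi_L$ is $O(\ell^D)=O(1/m)$. Let $G(y,T)$ be any nonnegative measurable function. We claim that
$$\mathbb E\big[\|u\|^2G(y,T)\big]\lesssim\ell^{-\gamma}\sum_{j=0}^{m-1}\frac{C^j}{j!}\,\mathbb E\,G(y,T_{m-1-j}),\tag{8}$$
where $T_{m-1-j}$ is an i.i.d. sample from $\pi_L$ independent of $y$.

To see this, condition on $y$ and sum over the possible sets of near indices. There are at most $m^j/j!$ such sets of size $j$, and integrating over the positions of those $j$ points contributes $(C/m)^j$. For the remaining points, drop the indicator that they are not near. This proves (8).

We will use (8) together with $m-j\ge m/(j+1)$. Any fixed power of $j+1$ is absorbed by the factorial.

*Step 3: the crude bound and sparse spheres.* Taking $G=1$ gives $\mathbb E\|u\|^2\lesssim\ell^{-\gamma}$. Hence $W\lesssim m\ell^{-\gamma}\le(m/r)^{\gamma+1}$.

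Now let $Y$ be dense. If $mr^D\le1$, then $\ell=r$. By (F2), $W\lesssim mr^{2s-\gamma}=r\cdot mr^D$, as required.

*Step 4: densely sampled spheres.* Suppose $mr^D>1$, so that $\ell=m^{-1/D}$. Put $N=r/\ell>1$ and $b=\ell N^{1/(4D)}$. Then $\ell\le b\le r$ and $mb^D=N^{1/4}$. Let $\mathcal F$ be the event that $T$ fills $Q(y,b)$.

On the complement of $\mathcal F$, use (F2), and then (8) with (3). For $q$ large enough,
$$m\,\mathbb E\big[\|u\|_2^2;\mathcal F^c\big]\lesssim mr^{2s}\ell^{-\gamma}N^{-q/4}=rN^{D+\gamma-q/4}\le rN^{-1/4}.$$

On $\mathcal F$, apply part 2 of Lemma A.1 to $h_a^T$ and call the resulting function $\tilde h_a$. The two functions agree at every input:

- On $Y$, both vanish, because $b\le r$.
- On $T$, both vanish, because $\tilde h_a=\chi_{y,b}h_a^T$ on $L$.
- At $y$ and at the near points, $\chi_{y,b}=1$.

Their difference is therefore orthogonal to $u$. Since $u\in\mathcal H_{Y\cup T}$,
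$$|\Lambda_au|=|\langle u,h_a^T\rangle|=|\langle u,\tilde h_a\rangle|\lesssim\|u\|\,|h_a^T|_{y,b}.$$
By Lemma C.1, on $\mathcal F$ we have $\|u\|_2^2\lesssim\|u\|^2G(y,T)$ with $G(y,T)=\sum_aw_a|h_a^T|^2_{y,b}$.

On the right side of (8) the sample is independent of $y$, so (2) applies. Together with Lemma C.2, this gives
$$m\,\mathbb E\big[\|u\|_2^2;\mathcal F\big]\lesssim m\,\ell^{-\gamma}\,b^D\,r^{1/2}\ell^{\gamma+1/2}=N^{1/4}(r\ell)^{1/2}=rN^{-1/4}.$$
Since $N=(mr^D)^{1/D}$, Case 1 is complete.

**Case 2: $\gamma=D=1$.** Here $s=3/2$, and the integral in Step 2 diverges. We use Hardy's inequality instead.

Let $T=\{x_1,\dots,x_{m-1}\}$ and $S=Y\cup T$. Let $\delta(y)$ be the distance from $y$ to $T$ along the circle $L$, which is infinite if $T$ is empty. By (1) and (F4),
$$P_S(y)^{-2}\lesssim r^{-2}+\delta(y)^{-2}.$$

For $0<b\le1$, the one-dimensional interpolation inequality gives
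$$g(\rho_L)^2\lesssim b^{-1}\|g\|^2_{L^2(I)}+b^2\|g\|^2_{H^{3/2}(I)}.$$
Let $f\in\mathcal H_S$. Apply this to $g=f^a$ with $b=1/\omega_a$, multiply by $\omega_a^2$, and sum. By (F1), $\|f\|_{H^1(L)}\lesssim\|f\|$.

Hardy's inequality states that $\int_0^\tau g(v)^2v^{-2}dv\le4\int_0^\tau g'(v)^2dv$ when $g(0)=0$. Applying it to both halves of each arc between consecutive points of $T$ gives $\int f^2\delta^{-2}d\pi_L\lesssim\|f\|^2$.

If $Y$ is dense, the choice $b=r$ together with (F2) also gives $\int f^2d\pi_L\lesssim r^2\|f\|^2$. Altogether, for $f\in\mathcal H_S$,
$$\int\frac{f^2}{P_S^2}\,d\pi_L\lesssim\begin{cases}r^{-2}\|f\|^2&\text{always,}\\ \|f\|^2&\text{if }Y\text{ is dense.}\end{cases}\tag{9}$$

Apply the first bound to $f=k_S(x,\cdot)$ and integrate over $x\in\Omega$. By (1), $W\lesssim mr^{-2}\le(m/r)^2$.

Now let $Y$ be dense. By (1), $\Lambda_au=h_a^T(y)/P_S(y)$. Lemma C.1 and (9) then give $W\lesssim m\,\mathbb E\sum_aw_a\|h_a^T\|^2$. By Lemma C.2 this is $O(r(mr)^{-1/2})$. By $w_a\le r$, (7) and (F2), it is also $O(mr^2)$. The smaller of these two bounds is $O(r\,\Phi(mr))$. ∎

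### C.4 Proof of Theorem 3.1

The first $J$ radii are separated by at least $c/J$, where we may take $c\le r_0$. For $J\ge2$, they remain $O(1/J)$-dense in $I$ after any one of them is removed.

Let $m_j$ be the number of inputs on $L_j$, let $Y_j$ be the set of the other inputs, and let $j^*$ be the largest occupied index. For every $q>0$ we have $\mathbb E(j^*)^q\le n\sum_jp_jj^q\le C_qn$.

Conditionally on $m_j$ and $Y_j$, the inputs on $L_j$ are i.i.d. uniform. If $m_j\ge1$, the first bound of Lemma C.3 applies with $r=c/j^*$. In particular $V_n(\mathcal D_t)$ is finite for every $n$, so for the upper bounds we may assume that $n$ is large.

**A good event.** Put $J=\lceil\log_2n\rceil$, fix an integer $M\ge2\gamma+6$, and let $r=c/(MJ)$. Let $\mathcal G$ be the event that $j^*\le MJ$ and that, for every $j\le J/2$, each point of $L_j$ is within $1/J$ of an input on $L_j$.

For $j\le J/2$ we have $np_j\gtrsim\sqrt n$. A union bound over nets of these spheres gives
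$$\mathbb P(\mathcal G^c)\lesssim n2^{-MJ}+J^{D+1}e^{-c\sqrt n/J^D}\lesssim n^{1-M}.$$
Let $\mathcal G_j$ be the event that $j^*\le MJ$ and $Y_j$ is $Ar$-dense. It is determined by $m_j$ and $Y_j$. For a suitable constant $A$, it contains $\mathcal G$ for every $j$.

**Target variance.** Apply the second bound of Lemma C.3 on $\mathcal G_j$ and the first bound on its complement. With $\Phi(0)=0$, and since the target density is bounded,
$$V_n(\mathcal D_t)\lesssim r\sum_j\mathbb E\,\Phi(m_jr^D)+\mathbb E\Big[\sum_j(m_jj^*)^{\gamma+1};\mathcal G^c\Big].$$
Since $\sum_jm_j=n$, Cauchy–Schwarz bounds the last term by $O(n^{\gamma+1}n^{1/2}n^{(1-M)/2})=O(1/n)$.

For the first term, let $\xi_j=np_jr^D$. The count $m_j$ is binomial, so $\mathbb Em_j=np_j$ and
$$\mathbb E[m_j^{-1};m_j\ge1]\le2\,\mathbb E(m_j+1)^{-1}\le2/(np_j).$$
Jensen's inequality then gives $\mathbb E\,\Phi(m_jr^D)\le2\Phi(\xi_j)$. As $\xi_j\asymp nr^D2^{-j}$, the sum $\sum_j\Phi(\xi_j)$ is bounded by two geometric series, uniformly in $n$. Hence $V_n(\mathcal D_t)\lesssim r+1/n\lesssim1/\log n$.

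**Target bias.** The function $f-\Pi_nf$ vanishes on the inputs and has norm at most $\|f\|$. By (F2), $B_n(\mathcal D_t)\lesssim r^{2s}+\mathbb P(\mathcal G^c)\lesssim(\log n)^{-2s}$.

**Source variance.** Every ball of radius $h$ has source mass $O(h^D)$. Choose $h=cn^{-1/D}\le r_0$ so that this mass is at most $1/(2n)$. With probability at least $p_1/2$, the input $x_1$ lies on $L_1$ and $\mathbb B(x_1,h)$ contains no other input. On this event $\|u_1\|^2\lesssim h^{-\gamma}$, by (F4).

Apply part 1 of Lemma A.1 at $x_1$, with $b$ a small constant multiple of $h$. Since $u_1(x_1)=1$, we obtain $\int u_1^2\,d\pi_{L_1}\gtrsim h^D\asymp1/n$. Therefore $V_n(\mathcal D_s)=n\,\mathbb E\|u_1\|^2_{L^2(\mathcal D_s)}\gtrsim1$. ∎

## D Proof of the lower bound

We prove Theorem 3.2. Write $\|\cdot\|_t=\|\cdot\|_{L^2(\mathcal D_t)}$, $V_i=V_i(\mathcal D_t)$ and $B_n=B_n(\mathcal D_t)$. The target covariance $\Sigma_t$ is the operator on $\mathcal H$ with $\langle f,\Sigma_tf\rangle=\|f\|_t^2$. Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenvectors $v_j$.

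**Step 1: target eigenvalues.** For each $j\ge2$, choose an $O(j^{-1/d})$-dense set $Z_j$ of $j-1$ points, and let $Z_1$ be empty. Applying (F2) on $\mathcal H_{Z_j}$ and the min–max principle gives $\tilde\lambda_j\lesssim j^{-2s/d}$.

Conversely, place $j$ disjoint bump functions of radius $b\asymp j^{-1/d}$ in $U$. On their span, interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|f\|\lesssim b^{-s}\|f\|_2\lesssim b^{-s}\|f\|_t$. Therefore
$$\tilde\lambda_j\asymp j^{-1-\gamma/d}.\tag{10}$$

**Step 2: revealing the inputs in order.** Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $k(\cdot,x_1),k(\cdot,x_2),\dots$. Let $\Delta_i$ be the squared distance from $k(\cdot,x_i)$ to the span of its predecessors.

By (1), the cardinal function of $x_i$ among the first $i$ inputs is $\phi_i/\sqrt{\Delta_i}$. Those inputs are exchangeable, so
$$\frac{V_i}i=\mathbb E\frac{\|\phi_i\|_t^2}{\Delta_i}=\int_0^\infty\mathbb E\big[\|\phi_i\|_t^2;\Delta_i<\tau\big]\frac{d\tau}{\tau^2}.\tag{11}$$

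**Step 3: few of the $\Delta_i$ are large.** We claim that, for any sequence of inputs in $\Omega$,
$$\#\{i\le n:\Delta_i\ge\tau\}\lesssim\tau^{-d/\gamma}.\tag{12}$$
Suppose there are $N\ge1$ such inputs, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of their Gram matrix. Deleting predecessors can only increase the distance to their span, so $\prod_j\mu_j\ge\tau^N$.

The $\mu_j$ are also the nonzero eigenvalues of the quadratic form $f\mapsto\sum_{\Delta_i\ge\tau}f(x_i)^2$ on $\mathcal H$. The subspace $\mathcal H_{Z_j}$ has codimension $j-1$. By (F2), the trace of the form on this subspace is
$$\sum_{\Delta_i\ge\tau}P_{Z_j}(x_i)\lesssim Nj^{-\gamma/d}.$$
Ky Fan's principle gives $\sum_{l\ge j}\mu_l\lesssim Nj^{-\gamma/d}$. By monotonicity, $\mu_j\lesssim Nj^{-1-\gamma/d}$. Using $N!\ge(N/e)^N$,
$$\tau^N\le(CN)^N(N!)^{-1-\gamma/d}\le(C'N^{-\gamma/d})^N,$$
which proves (12).

**Step 4: integrating over scales.** Define
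$$E_n=\mathrm{tr}\big(\Sigma_t(\mathrm{Id}-\Pi_n)\big)=\mathrm{tr}\,\Sigma_t-\sum_{i\le n}\|\phi_i\|_t^2.$$
Let $\tau\le\tau_0:=n_0^{-\gamma/d}$. By (12), at most $C\tau^{-d/\gamma}$ indices satisfy $i\le n_0$ or $\Delta_i\ge\tau$. The $\phi_i$ are orthonormal, so by Ky Fan's principle these indices contribute at most the sum of that many top eigenvalues of $\Sigma_t$. By (10), for a constant $c_1>0$,
$$\sum_{n_0<i\le n,\ \Delta_i<\tau}\|\phi_i\|_t^2\ \ge\sum_{j>C\tau^{-d/\gamma}}\tilde\lambda_j-E_n\ \ge\ c_1\tau-E_n.$$
Sum (11) over $n_0<i\le n$, and keep only the range $2\,\mathbb EE_n/c_1\le\tau\le\tau_0$. This gives
$$\sum_{i=n_0+1}^n\frac{V_i}i\ge\frac{c_1}2\log\frac{c_1\tau_0}{2\,\mathbb EE_n}.\tag{13}$$
If the range is empty, the right side is negative and (13) still holds.

**Step 5: passing to the bias.** Put $q_j=\mathbb E\langle v_j,(\mathrm{Id}-\Pi_n)v_j\rangle\in[0,1]$. Every $g\in\mathcal H$ satisfies $\|g\|_t^2\ge\tilde\lambda_j\langle g,v_j\rangle^2$. Taking $g=v_j-\Pi_nv_j$ and using Jensen's inequality gives $B_n\ge\tilde\lambda_jq_j^2$.

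By (10), we can choose $\epsilon\in(0,\frac12]$ with $\sum_j\tilde\lambda_j^{1-\epsilon}<\infty$. Then
$$\mathbb EE_n=\sum_j\tilde\lambda_jq_j\le\sum_j\tilde\lambda_jq_j^{2\epsilon}\le B_n^\epsilon\sum_j\tilde\lambda_j^{1-\epsilon}\lesssim B_n^\epsilon.$$
Substituting this into (13) proves the theorem. None of the constants depends on the source. ∎

## E Proof of tightness of bounds

We prove Theorem 3.3. For the upper bound, take $p_j=2^{-j}$ in Theorem 3.1. Since $2s>1$, the bias is $o(1/\log n)$, and the variance term is at most $C\sigma^2/\log n$.

For the lower bound, suppose a source satisfies $\mathcal R_n(\mathcal D_t)\le\delta\sigma^2/\log n$ for all $n>n_0$, where $n_0\ge2$. Then $V_n(\mathcal D_t)\le\delta/\log n$ and $B_n(\mathcal D_t)\le\delta\sigma^2/\log n$ for those $n$. Theorem 3.2 gives
$$\delta\log\log n+O(1)\ge c\log\log n-O(1).$$
Letting $n\to\infty$ shows that $\delta\ge c$. ∎

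## F Proof of the obstructions to consistency

We prove Theorem 3.4.

**Sources with an absolutely continuous part.** By Lebesgue's differentiation theorem, $\mathcal D_s(\mathbb B(x,h))/\mathrm{vol}(\mathbb B(x,h))\to\varphi(x)$ as $h\to0$, for almost every $x$. Fix such an $x\in U$ with $0<\varphi(x)<\infty$, and let $h=(n\varphi(x))^{-1/d}$.

Given $x_1=x$, the probability that $\mathbb B(x,h)$ contains no other input tends to $\exp(-\mathrm{vol}\,\mathbb B(0,1))$. On this event $\|u_1\|^2\lesssim h^{-\gamma}$, by (F4).

For large $n$ the ball lies in $U$. Part 1 of Lemma A.1, with $b$ a small constant multiple of $h$, then gives $\|u_1\|_t^2\gtrsim h^d$. Hence
$$\liminf_{n\to\infty}\ n\,\varphi(x)\,\mathbb E\big[\|u_1\|_t^2\mid x_1=x\big]\ge c.$$
By exchangeability, $V_n(\mathcal D_t)$ is at least the integral over $U$ of the expression inside this limit. Fatou's lemma completes the proof.

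**One dimension.** Take unit bandwidth without loss of generality. Between consecutive inputs, $\hat f$ is a combination of $e^x$ and $e^{-x}$, so it is determined by the two adjacent labels. Beyond an extreme input it is a single exponential, determined by one label. Thus at most two of the $u_i(x)$ are nonzero at any $x$.

Let $v^2=\sum_iu_i(x)^2$. Cauchy–Schwarz gives $|\mathbb E_\varepsilon\hat f(x)|\le\sqrt2\,\|f^*\|_\infty v$. Therefore
$$\mathbb E_\varepsilon\big(\hat f(x)-f^*(x)\big)^2\ge\big(|f^*(x)|-\sqrt2\,\|f^*\|_\infty v\big)_+^2+\sigma^2v^2\ge\frac{\sigma^2f^*(x)^2}{\sigma^2+2\|f^*\|_\infty^2},$$
where the last step minimizes over $v\ge0$. Integrating against $\mathcal D_t$ gives the claim. ∎
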